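\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\mathrm{mmse}_F}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{The Critical Sampling Rate for Estimating the Instantaneous Frequency of an Evenly Sampled Mat\'ern Chirp with a Convex Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how slowly a chirp can be sampled in the Gaussian process model of Zhao, S\"arkk\"a, Sj\"olund, and Sch\"on. The instantaneous frequency is $F g(V)$, where $F\to\infty$, $V$ is a Mat\'ern process of half-integer order at least $3/2$, and $g$ is a regular strictly convex link, such as the softplus or the exponential. The model is stationary with known parameters, and the real noisy samples are evenly spaced. We find the exact limit of the minimum mean squared error: it is the error of an observer who sees $V$ clipped from above at an explicit level. For the Mat\'ern $3/2$ prior with scales $\sigma,\ell$, the softplus link, and any fixed noise variance, consistent estimation has a sharp threshold at the sampling rate $(66\sqrt3\,\pi^2\sigma^2F^2/(\ell^3\log F))^{1/5}$. A causal linear-time estimator attains it. In contrast, the Gaussian filter and smoother proposed for the model, run from the stationary prior with exact integrals and the locally conditional discretisation, stay at the prior mean at all rates below $F^{1-\varepsilon}$.
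\end{abstract}

\begin{IEEEkeywords}
chirp signal, instantaneous frequency, Gaussian process, aliasing, sampling rate, lower bound, Gaussian filtering
\end{IEEEkeywords}

\section{Introduction}
The cost of tracking a chirp depends on how often it has to be sampled. We study this question for the measurements
\begin{equation}\label{eq:model}
Y_k=\operatorname{Im}\bigl(A(t_k)\,\ee^{2\pi\ii\theta(t_k)}\bigr)+\xi_k,\qquad
\theta(t)=\int_0^t f(x)\dd x,\qquad f(t)=F\,g(V(t)),
\end{equation}
taken at the times $t_k=k/N$ in a fixed interval $(0,T]$. Here $f$ is the \emph{instantaneous frequency (IF)}, $V$ is a Mat\'ern Gaussian process (GP), $g$ is a positive link function, $A$ is a complex Ornstein--Uhlenbeck amplitude, and the noises $\xi_k\sim\mathrm N(0,\Xi)$ are independent. This is the model of Zhao et al.~\cite{Zhao}, with the frequency scale $F$ made explicit.

Zhao et al.\ estimate $f$ by Gaussian filters and smoothers, at a cost linear in the number of samples. They give a mean-square upper bound and a posterior Cram\'er--Rao lower bound (CRLB), and they warn against approximations that down-sample the signal. Their bounds do not say which sampling rates $N$ suffice. The Nyquist criterion asks for $N$ of order $F$. Our aim is to find the true requirement as $F\to\infty$, including its constant.

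\subsection{Contributions}
We take the model to be stationary with known parameters. The Mat\'ern order is $\nu=p-1/2$ for an integer $p\ge2$, and $g$ is smooth and strictly convex with exponential growth bounds (Assumption~\ref{as:g}). Both links suggested in~\cite{Zhao} qualify.
\begin{itemize}
\item We compute the limit of the minimum mean squared error for filtering and smoothing (Theorem~\ref{thm:main}). At fixed noise variance, it falls from the prior variance to zero as $N$ crosses the scale $(F^2/\log F)^{1/(2p+1)}$. On this scale, it equals the error given the clipped path $\min(V,v_*)$, where $v_*$ is determined by a shortest-vector problem for splines.
\item We give a causal estimator that recovers the clipped path with a constant number of operations per sample (Algorithm~\ref{alg}).
\item For $\nu=3/2$, we solve the shortest-vector problem, also when the noise variance grows as a power of $F$. For the softplus link this gives the exact threshold for consistency (Corollary~\ref{cor:32}).
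\item We show that the Gaussian filter and smoother of~\cite{Zhao}, with exact integrals, the discretisation analysed there, and a stationary start, stay at the prior mean when $N\le F^{1-\varepsilon}$ (Proposition~\ref{prop:gf}). For $\nu=3/2$ and fixed noise, the exponent in their sampling requirement can therefore be lowered from at least $1$ to $2/5$, and no further.
\end{itemize}
The link was introduced in~\cite{Zhao} to keep the IF positive, but its curvature is what makes these rates possible. It ties the roughness of the phase to the value of the IF, and roughness survives aliasing. With an affine link, no estimator improves asymptotically on the prior mean when $N=o(F)$ (Proposition~\ref{prop:affine}).

\subsection{Related work}
The closest work is~\cite{Zhao}, which extends the frequency tracker of~\cite{Scala} and evaluates the posterior CRLB of~\cite{Tich} numerically. Marginalising out nuisance states can only increase such a bound~\cite{BMZ}. Corollary~\ref{cor:crlb} shows that even the marginal bound misses the threshold found here.

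Aliasing has been studied for parametric chirps. McKilliam and Clarkson~\cite{MC} describe the aliases of polynomial-phase signals by integer-valued polynomials. Ulvog, Rapp, and Goyal~\cite{URG} estimate delay and Doppler beyond the Nyquist limit when the modulation is known. In~\eqref{eq:model}, the whole IF path is unknown.

Another line of work recovers signals observed modulo one, by high-order differences~\cite{BKR} or by prediction and integer combinations~\cite{Ord}. Garban and Sep\'ulveda~\cite{GS} prove a reconstruction transition for the Gaussian free field observed in this way. Romanov and Ordentlich~\cite{RO} estimate a spiked covariance from folded samples, down to the order of dynamic range that unwrapping requires. At our critical rate, the unpredictable part of a single phase increment is of order $\sqrt{\log F}$ cycles, and our estimator does not unwrap the phase. We know of no earlier determination of the critical rate, or of the clipped limit, for~\eqref{eq:model}.

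Several of our tools are borrowed. Products of samples that cancel a polynomial phase go back to Peleg and Porat~\cite{PP}. Measuring roughness with polynomial-annihilating filters is the method of generalised quadratic variations~\cite{IL}. The Fourier test for the uniformity of a Gaussian modulo a lattice is the smoothing argument of Micciancio and Regev~\cite{MR}. The trade-off between moment order and noise level is familiar from multireference alignment~\cite{MRA}. The main work here is to obtain a sharp constant for a non-Gaussian phase, on a random set of times.

\subsection{Outline of the paper}
Section~\ref{sec:model} specifies the model and builds the estimator. Section~\ref{sec:error} proves matching upper and lower bounds. Section~\ref{sec:ex} treats the Mat\'ern $3/2$ prior, Gaussian filters, and affine links, and Section~\ref{sec:concl} concludes.

\section{Representing an aliased chirp by integer combinations of its phases}\label{sec:model}

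\subsection{Chirp and instantaneous frequency prior}
Fix an integer $p\ge2$. Let $V$ be the stationary Mat\'ern GP of order $p-1/2$, variance $\sigma^2$, and length scale $\ell$. Its state $\overline V=(V,V',\dots,V^{(p-1)})$ solves
\[
\dd\overline V=M\overline V\dd t+(0,\dots,0,\sqrt q)^{\mathsf T}\dd W,
\]
where $M$ is the companion matrix of $(x+\gamma)^p$ and $\gamma=\sqrt{2p-1}/\ell$. For $p=2$ we have $q=12\sqrt3\,\sigma^2/\ell^3$. The Cameron--Martin space of $V$ on $[0,T]$ is the Sobolev space $H^p$, so it contains the constants. If $u$ and its first $p-1$ derivatives vanish at $0$, its squared Cameron--Martin norm is
\begin{equation}\label{eq:cm}
q^{-1}\int_0^T\bigl((\partial+\gamma)^pu\bigr)^2 .
\end{equation}

In complex notation, the chirp state of~\cite{Zhao} solves $\dd Z=(-\lambda+2\pi\ii f)Z\dd t+b\dd W_X$, where $\lambda,b>0$ and $W_X$ is a planar Wiener process. We start it in its stationary law. Since $W_X$ is invariant under rotations, $A=Z\ee^{-2\pi\ii\theta}$ is a stationary circular Ornstein--Uhlenbeck process independent of $V$. This gives~\eqref{eq:model}, where we use the same $A$ and $V$ for all $F$.

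\begin{assumption}\label{as:g}
The link $g$ is smooth, and $g$, $g'$, $g''$ are positive. The function $1/g'$ and each derivative of $g$ are bounded by $C\ee^{C|v|}$, where $C$ may depend on the order of the derivative.
\end{assumption}

The assumption covers $g(v)=\ee^v$ and the softplus $g(v)=\log(1+\ee^v)$, with or without a carrier offset. It implies that $g'(v)\to0$ as $v\to-\infty$. It is in force everywhere except in Section~\ref{sec:affine}.

All limits are taken as $F\to\infty$. Only the sampling rate $N=1/\Delta$ and the noise variance
\[
\Xi=\Xi_0\,F^{2\beta/(2p+1)},\qquad \Xi_0>0,\quad\beta\ge0,
\]
vary with $F$. The main case is $\beta=0$. We measure the degree of undersampling by
\begin{equation}\label{eq:tau}
\tau_F=\frac{2\pi^2(2p+1)\,q\,F^2}{N^{2p+1}\log F},
\end{equation}
and put $s^2=qF^2\Delta^{2p+1}$. If $\tau_F\to\tau\in(0,\infty)$, then
\begin{equation}\label{eq:scales}
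4\pi^2s^2=(\tau+o(1))\log N,\qquad \Xi=N^{\beta+o(1)},\qquad \Xi\ge\Xi_0N^\beta\ \text{ for large }F.
\end{equation}

\subsection{Integer combinations of phases}
The samples depend on the phases $\theta(t_k)$ only modulo one, so it is natural to combine the phases with integer coefficients. For a finitely supported integer sequence $n$, define the spline
\[
K_n(x)=\frac1{p!}\sum_j n_j\,(j-x)_+^p .
\]
Call $n\neq0$ \emph{admissible} if $\sum_j n_jj^r=0$ for $r=0,\dots,p$. This holds exactly when $K_n$ has compact support. For admissible $n$, write $Q(n)=\int K_n^2$ and $|n|=\sum_j|n_j|$. The threshold is governed by
\begin{equation}\label{eq:c}
c=c_p(\beta)=\sup_{n\text{ admissible}}\frac{(1-\beta|n|)_+}{Q(n)} .
\end{equation}

By the equivalence of norms in finite dimension, there is $\kappa=\kappa(p)>0$ such that
\begin{equation}\label{eq:kappa}
\int_{k-1}^kK^2\ge\kappa\,\bigl(K^{(p)}\bigr)^2\qquad\text{for all polynomials $K$ of degree at most $p$.}
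\end{equation}
On $(k-1,k)$ we have $K_n^{(p)}=(-1)^p\sum_{j\ge k}n_j$. Hence $Q(n)\ge\kappa$, and $c$ is finite. The numbers $p!^2(2p+1)!\,Q(n)$ and $|n|$ are integers, so the supremum is attained. Clearly $c_p(0)>0$.

\subsection{Estimating the instantaneous frequency}
For admissible $n$, the sum $\sum_jn_j\theta(t_{k+j})$ is nearly Gaussian with variance $s^2g'(V(t_k))^2Q(n)$. Its characteristic function at $2\pi$ therefore determines $V(t_k)$. The following algorithm estimates this value from real noisy samples, up to a factor that does not matter on the logarithmic scale.

\begin{algorithm}\label{alg}
Suppose that $c>0$, and take a maximiser $n$ of~\eqref{eq:c} supported in $\{0,\dots,d\}$. Let $\mathrm{He}_m$ be the Hermite polynomial for which $\E\,\mathrm{He}_m(r+\xi)=r^m$ when $\xi\sim\mathrm N(0,\Xi)$. Form
\[
R_k=\prod_{j=0}^d\mathrm{He}_{|n_j|}(Y_{k+j}),
\]
and let $\overline R(t)$ be the average of $R_k$ over the last $\lfloor N/\log N\rfloor$ indices with $t_{k+d}\le t$. Return the solution $\widehat V(t)$ of
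\[
g'\bigl(\widehat V(t)\bigr)^2=\min\Bigl\{\frac{c}{\tau_F},\ \frac{-\log|\overline R(t)|}{2\pi^2s^2Q(n)}\Bigr\},
\]
or $0$ if there is no solution.
\end{algorithm}

With a running sum, the cost per sample is constant. The parameters $\lambda$ and $b$ are not used.

\section{Error analysis}\label{sec:error}
Fix $t\in(0,T]$, where $t=T$ corresponds to filtering. Let $\varphi$ be the identity or $g$, so that the target $\varphi(V(t))$ is $V(t)$ or $f(t)/F$. With $Y$ denoting the whole record, we compare
\[
\mmse=\E\Var\bigl[\varphi(V(t))\mid Y\bigr]\qquad\text{and}\qquad
e(v)=\E\Var\bigl[\varphi(V(t))\mid V\wedge v\bigr].
\]
Here $V\wedge v$ is the path $\min(V,v)$ on $[0,T]$. We set $e(\infty)=0$ and $e(-\infty)=\Var\varphi(V(t))$. Throughout this section $\tau_F\to\tau$, and
\begin{equation}\label{eq:vstar}
v_*=\sup\{v:\ \tau\,g'(v)^2<c\},\qquad\sup\emptyset=-\infty .
\end{equation}

Truncating $\varphi$ changes $\sqrt{\mmse}$ and $\sqrt{e(v)}$ by at most the $L^2$ norm of the removed part, uniformly in $F$ and $v$. When proving limits, we therefore assume that $\varphi$ is Lipschitz, and that $\varphi$ and all its estimators are bounded by $1$.

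\begin{lemma}\label{lem:e}
The function $e$ is continuous on $[-\infty,\infty]$, and $e(v)>0$ for $v<\infty$.
\end{lemma}
\begin{proof}
Observing $V\wedge(v+h)$ is equivalent to observing $(V-h)\wedge v$. By the Cameron--Martin theorem, the laws of $V-h$ and $V$ are at total variation distance $O(|h|)$. Thus $e(v+h)-e(v)=O(|h|)$ for bounded Lipschitz $\varphi$. As $v\to\infty$, the clipped path equals $V$ with probability tending to one. As $v\to-\infty$, it is identically $v$ with probability tending to one. This proves continuity.

A shift by a large constant shows that the event $\{\min V>v\}$ has positive probability. On this event the clipped path is constant, whereas the untruncated target has no atoms. Hence $e(v)>0$.
\end{proof}

\subsection{Mean-square upper bound}

\begin{proposition}\label{prop:upper}
Suppose that $0<\tau<\infty$ and $c>0$. Then $\widehat V(t)\to V(t)\wedge v_*$ in probability for every $t\in(0,T]$, and $\limsup\mmse\le e(v_*)$.
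\end{proposition}
\begin{proof}
Put $h=|n|$ and $a=g'(V(t))^2$. Since $n$ is a maximiser, $1-\beta h=cQ(n)$. Call a random term \emph{small} if it is $O_{\mathbb P}(N^{-cQ(n)/2+\eta})$ for every $\eta>0$. In particular, terms of order $N^{-1/2+o(1)}$ are small.

\emph{Removing the noise.} Given the noiseless samples $r_k=Y_k-\xi_k$, the $R_k$ are $d$-dependent with means $\prod_jr_{k+j}^{|n_j|}$. Moreover $\E R_k^2\le C(1+\Xi)^h$. Replacing each $R_k$ by its conditional mean changes $\overline R$ by $N^{(\beta h-1)/2+o(1)}$ at most in $L^2$, which is small.

\emph{Freezing the amplitude.} Fix an integer $D_0\ge0$, to be chosen below, and put $t'=t_{k-D_0}$. Replacing every $A(t_{k+j})$ by $A(t')$ changes the product by $O(\Delta^{1/2})$ in $L^1$. Write $A(t')=\ii|A(t')|\ee^{\ii\psi}$. The product becomes
\begin{equation}\label{eq:expand}
|A(t')|^h\prod_j\cos^{|n_j|}\bigl(\psi+2\pi\theta(t_{k+j})\bigr)
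=|A(t')|^h\sum_uw_u\exp\Bigl(\ii\sum_ju_j\bigl(\psi+2\pi\theta(t_{k+j})\bigr)\Bigr).
\end{equation}
The weights $w_u$ are positive, and $u$ runs over the sequences with $|u_j|\le|n_j|$ and $u_j\equiv n_j\pmod 2$. The sequence $u=0$ does not occur, since otherwise $n/2$ would beat $n$ in~\eqref{eq:c}.

\emph{Freezing the volatility.} By It\^o's formula, $\dd\theta^{(p)}=F\mu\dd t+F\sqrt q\,g'(V)\dd W$, where the process $\mu$ is stationary with finite moments. Taylor's formula at $t'$ with integral remainder gives
\begin{equation}\label{eq:taylor}
\sum_ju_j\theta(t_{k+j})=\pi_{k,u}+s\,g'(V(t'))\,\zeta_{k,u}+O_{L^2}(s\Delta^{1/2}),\qquad
\zeta_{k,u}=\Delta^{-1/2}\int_{t'}^{t_{k+d}}K_u(x/\Delta-k)\dd W(x).
\end{equation}
The term $\pi_{k,u}$ comes from the Taylor polynomial of degree $p$. It is measurable with respect to the past $\mathcal F_{t'}$ of $(A,\overline V)$, and it vanishes for admissible $u$. The variable $\zeta_{k,u}$ is centred Gaussian, independent of $\mathcal F_{t'}$, with variance $Q_u=\int_{-D_0}^\infty K_u^2$.

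If $u$ is admissible, then $Q_u=Q(u)\ge Q(n)$, because $|u|\le h$ and $n$ is a maximiser. Otherwise $K_u$ is a non-zero polynomial on $(-\infty,0]$. We choose $D_0$ so that $Q_u\ge2Q(n)$ for all these finitely many $u$.

\emph{Averaging.} Insert~\eqref{eq:taylor} into~\eqref{eq:expand} and drop the remainder, whose contribution is small. The resulting terms, minus their conditional means given $\mathcal F_{t'}$, have bounded variance and are uncorrelated at lags of at least $D_0+d$. The average of these differences is small. Up to a small term, $\overline R$ is thus the average of
\[
|A(t')|^h\sum_uw_u\,\ee^{\ii\omega_{k,u}}\exp\bigl(-2\pi^2s^2g'(V(t'))^2Q_u\bigr),
\]
where the $\omega_{k,u}$ are real and vanish for admissible $u$. The window shrinks to $t$, the paths are continuous, and $A(t)\ne0$ almost surely. The admissible terms are positive and include $u=n$, while the other terms are of smaller order. By~\eqref{eq:scales}, this average has modulus $N^{-\tau aQ(n)/2+o(1)}$ almost surely.

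If $\tau a<c$, the average dominates the small terms. If $\tau a\ge c$, then $\overline R$ is itself small. In both cases $g'(\widehat V(t))^2\to\min(a,c/\tau)$ in probability, which proves the first claim.

Finally, $\E[\varphi(V(t))\mid V\wedge v_*]$ is an $L^2$ limit of bounded continuous functions of finitely many values of $V\wedge v_*$ at times in $(0,T]$. Substituting $\widehat V$ for these values proves the second claim.
\end{proof}

\subsection{Mean-square lower bound}
We show that wherever $V$ exceeds $v_*$, the phase increments can be replaced by independent uniform variables without noticeable effect. The first step is a local version of~\eqref{eq:c}. For an interval $I$ with integer endpoints and a sequence $S$, put
\[
Q_I(S)=\min\Bigl\{\int_IK^2:\ K\in H^p(I),\ K^{(p)}=S_k\text{ on each }(k-1,k)\subset I\Bigr\}.
\]
This quantity is non-decreasing in $I$. By~\eqref{eq:kappa}, it is at least $\kappa\sum S_k^2$, where the sum is over the unit intervals in $I$.

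\begin{lemma}\label{lem:local}
For every $\alpha_0>c$ there are $\varepsilon>0$ and an integer $L\ge1$ such that all integer sequences with $S_0\neq0$ satisfy
\[
\alpha_0\,Q_{[-L,L]}(S)+\beta\sum_{|k|<L}|S_k-S_{k+1}|\ge1+\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $2\varepsilon=(\alpha_0-c)\kappa$. By~\eqref{eq:c}, every admissible $n$ satisfies $\alpha_0Q(n)+\beta|n|\ge1+2\varepsilon$.

Suppose that the claim fails for every $L$. The corresponding minimisers are bounded in $L^2$, and they are polynomials of degree at most $p$ on each unit interval. A diagonal subsequence converges on every unit interval, with all derivatives, to a spline $K\in L^2(\mathbb R)\cap C^{p-1}$. Its $p$th derivative is an integer sequence $S$ with $S_0\ne0$, and $S$ has finite support by~\eqref{eq:kappa}. Near $\pm\infty$, the spline $K$ is a square-integrable polynomial, hence zero. Thus $K=(-1)^pK_n$ with $n_k=S_k-S_{k+1}$, and $n$ is admissible. Fatou's lemma gives $\alpha_0Q(n)+\beta|n|\le1+\varepsilon$, a contradiction.
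\end{proof}

Let $\Gamma\subset[0,T]$ be a fixed union of $r$ closed intervals. Let $\J$ be the set of indices $k$ whose \emph{cell} $[t_{k-1},t_k]$ lies in $\Gamma$. It consists of at most $r$ runs of consecutive indices. Denote by $Y^\Gamma$ the record obtained from~\eqref{eq:model} when the increments $\theta(t_k)-\theta(t_{k-1})$, $k\in\J$, are replaced by fresh independent uniform variables on $[0,1]$.

\begin{lemma}\label{lem:erase}
Suppose that $0<\tau<\infty$ and $\alpha:=\tau g'(v_1)^2>c$. On an extended probability space there are continuous processes $U=U_F$ with $\sup|V-U|\to0$ in probability such that, uniformly over measurable $\Phi$ with $|\Phi|\le1$,
\[
\E\Bigl[\mathbf 1\{U>v_1\text{ on }\Gamma\}\bigl(\Phi(U,Y)-\Phi(U,Y^\Gamma)\bigr)\Bigr]\to0 .
\]
\end{lemma}
\begin{proof}
Choose $c<\alpha_0<\alpha_1<\alpha$, and take $\varepsilon$ and $L$ from Lemma~\ref{lem:local}. Fix an integer $D$ with $\alpha_1(1-2L/D)\ge\alpha_0$.

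\emph{Step 1: splitting the prior.} For $j=1,\dots,D$, cut the runs of cells at the times $t_k$ with $k\equiv j\pmod D$. This gives a partition $\mathcal P_j$ into blocks of at most $D$ cells. Realise $V$ as $D^{-1/2}\sum_jV_j$, with independent copies $V_j$ of $V$.

By~\eqref{eq:cm}, the spaces $H_0^p(I)$, $I\in\mathcal P_j$, are orthogonal closed subspaces of the Cameron--Martin space. Hence $V_j=U_j+\sum_{I\in\mathcal P_j}B_{j,I}$ with independent Gaussian summands, where the bridge $B_{j,I}$ has Cameron--Martin space $H^p_0(I)$. Put
\[
U=D^{-1/2}\sum_jU_j,\qquad\Psi=V-U=D^{-1/2}\sum_j\sum_{I\in\mathcal P_j}B_{j,I}.
\]
The process $\Psi$ is independent of $U$ and vanishes outside the cells of $\J$. Its values at distance more than $D\Delta$ are independent.

On $H_0^p(I)$, Poincar\'e's inequality shows that~\eqref{eq:cm} equals $(1+O(\Delta))\,q^{-1}\int(u^{(p)})^2$. By scaling, $\E\Psi(x)^2\le C\Delta^{2p-1}$ and $\E\Psi'(x)^2\le C\Delta^{2p-3}$. Since $\Psi(0)=0$, it follows that $\sup|\Psi|\to0$ in probability.

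From now on we condition on $U$ and $A$, and assume that $U>v_1$ on $\Gamma$. After discarding an event of arbitrarily small probability, we may also assume that $|U|,|A|\le C_0$, and that the oscillation of $U$ on every block is at most a deterministic $o(1)$. It suffices to show that the conditional laws of $Y$ and $Y^\Gamma$ are at total variation distance $o(1)$, uniformly over such $U$ and $A$.

\emph{Step 2: making the phase Gaussian.} Let $\mathcal R=g(U+\Psi)-g(U)-g'(U)\Psi$. Then $|\mathcal R|\le C\Psi^2\ee^{C|\Psi|}$, so $\E\mathcal R(x)^2\le C\Delta^{4p-2}$. Define $\tilde\theta$ like $\theta$, but with $\mathcal R$ replaced by its conditional mean. The finite range of dependence gives
\[
\E\bigl(\theta(t_k)-\tilde\theta(t_k)\bigr)^2\le CF^2\Delta^{4p-1}=O(s^2\Delta^{2p-2}).
\]
Two Gaussian vectors with covariance $\Xi$ times the identity and means $y,\tilde y$ are at total variation distance at most $\|y-\tilde y\|_2/\sqrt\Xi$. Replacing $\theta$ by $\tilde\theta$ therefore changes the law of the record by $O(s\Delta^{p-3/2})$. This tends to zero because $p\ge2$.

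The increments $\delta_k=\tilde\theta(t_k)-\tilde\theta(t_{k-1})$ are jointly Gaussian. For $k\notin\J$, they equal the increments of $\theta$ and are determined by $U$.

\emph{Step 3: variances of integer combinations.} Identify $S\in\mathbb Z^\J$ with the step function equal to $S_k$ on cell $k$. As $u$ ranges over $H_0^p(I)$, the derivative $u^{(p)}$ ranges over the orthogonal complement in $L^2(I)$ of the polynomials of degree below $p$. Integrating by parts $p$ times and rescaling, we obtain
\[
\Var\Bigl[F\int_IS\,B_{j,I}\Bigr]=(1+O(\Delta))\,qF^2\sup_{u\in H_0^p(I)}\frac{(\int Su)^2}{\int(u^{(p)})^2}=(1+O(\Delta))\,s^2Q_{I/\Delta}(S).
\]
On $I$, the function $g'(U)$ is within $o(1)$ of a constant that is at least $g'(v_1)$. Replacing it by this constant changes the standard deviation of $F\int_Ig'(U)SB_{j,I}$ by at most $o(s)(\sum S_k^2)^{1/2}\le o(s)\,Q_{I/\Delta}(S)^{1/2}$, with the sum taken over the cells of $I$. Summing over the independent bridges gives, uniformly in $S$,
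\begin{equation}\label{eq:var}
4\pi^2\Var\Bigl[\sum_{k\in\J}S_k\delta_k\Bigr]\ge(\alpha-o(1))\,\overline Q(S)\log N,\qquad
\overline Q(S):=\frac1D\sum_j\sum_{I\in\mathcal P_j}Q_{I/\Delta}(S)\ge\kappa\|S\|_2^2 .
\end{equation}

\emph{Step 4: a Fourier bound.} For $k\in\J$, let $\vartheta_k=\tilde\theta(t_k)\bmod1$. We pass to a more informative observation $O=(O_k)_{k\in\J}$. If $k$ is the last index of its run, let $O_k=\vartheta_k$. Otherwise let
\[
O_k=A(t_k)\,\ee^{2\pi\ii\vartheta_k}+\xi_k'+\ii\xi_k,
\]
where $\xi'_k$ is an independent copy of $\xi_k$. The increments outside $\J$ are known, so the whole record can be generated from $O$ by a Markov kernel. Let $\mathbb P_0$ be the law under which the $\vartheta_k$ are independent and uniform. Under $\mathbb P_0$, the same kernel generates $Y^\Gamma$. It is therefore enough to show that the chi-squared divergence $\chi^2$ of the law of $O$ from its law under $\mathbb P_0$ tends to zero.

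The relation $S_k=\sum_{j\in\J,\,j\ge k}n_j$ is a bijection of $\mathbb Z^\J$, and $n_k=S_k-S_{k+1}$ unless $k$ ends a run. The Fourier coefficient at $n$ of the density of $\vartheta$ has modulus $\exp(-2\pi^2\Var[\sum S_k\delta_k])$. By~\eqref{eq:var}, the Fourier series converges absolutely. The likelihood ratio of $O$ is obtained from this series by replacing each factor $\ee^{2\pi\ii n_k\vartheta_k}$ with its conditional mean given $O_k$ under $\mathbb P_0$.

If $k$ ends a run, the factor is unchanged. Otherwise the conditional law of $2\pi\vartheta_k$ is von Mises, and
\[
\E_0\bigl[\ee^{2\pi\ii j\vartheta_k}\mid O_k\bigr]=\ee^{\ii j\arg(O_k/A(t_k))}\,\frac{\mathrm I_{|j|}(x)}{\mathrm I_0(x)},\qquad x=\frac{|A(t_k)|\,|O_k|}{\Xi},
\]
where $\mathrm I_j$ is the modified Bessel function. These functions are orthogonal for different $j$, because $\arg O_k$ is uniform and independent of $|O_k|$ under $\mathbb P_0$.

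For $j\ge1$, the power series of $\mathrm I_j$ gives $\mathrm I_j(x)/\mathrm I_0(x)\le(x/2)^j/j!$. Also $\E_0|O_k|^{2j}\le4^j(C_0^{2j}+(2\Xi)^jj!)$. The squared norm of the $j$th function is thus at most $(C/\Xi)^{|j|}\le(C_1N^{-\beta})^{|j|}$, for some $C_1\ge1$. Write
\[
|\nabla S|=\sum_{k,\,k+1\in\J}|S_k-S_{k+1}|\le2\|S\|_2^2 .
\]
Orthogonality and~\eqref{eq:var} yield, for large $F$,
\begin{equation}\label{eq:chi}
1+\chi^2\le\sum_{S\in\mathbb Z^\J}N^{-\alpha_1\overline Q(S)-\beta|\nabla S|}\;\eta_F^{\|S\|_2^2},\qquad\eta_F=C_1^2N^{-(\alpha-\alpha_1)\kappa/2}\to0 .
\end{equation}

\emph{Step 5: counting.} Call $k$ \emph{interior} if $k-L+1,\dots,k+L$ all lie in $\J$. At most $2Lr$ indices of $\J$ are not interior. Among the interior indices with $S_k\ne0$, select a maximal set with pairwise distances greater than $D$, and let $m$ be its size.

For a selected $k$, the interval $[t_{k-L},t_{k+L}]$ lies in a single block of $\mathcal P_j$ for at least $D-2L$ values of $j$. Different selected indices have disjoint intervals and never share a block. Lemma~\ref{lem:local} and the choice of $D$ give
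\[
\alpha_1\overline Q(S)+\beta|\nabla S|\ge m(1+\varepsilon).
\]
There are at most $(TN)^m$ possible selected sets. By maximality, each confines the support of $S$ to at most $(2D+1)m+2Lr$ indices. With $\Theta=\sum_{j\in\mathbb Z}\eta_F^{j^2}\to1$, the bound~\eqref{eq:chi} becomes
\[
1+\chi^2\le\Theta^{2Lr}\sum_{m\ge0}\bigl(T\,N^{-\varepsilon}\,\Theta^{2D+1}\bigr)^m\to1 .\qedhere
\]
\end{proof}

It remains to let the set $\Gamma$ depend on $V$.

\begin{proposition}\label{prop:lower}
If $0<\tau<\infty$, then $\liminf\mmse\ge e(v_*)$.
\end{proposition}
\begin{proof}
We may assume that $v_*<\infty$. Fix real numbers $v_2>v_1>v_*$ and $\eta>0$. Then $\tau g'(v_1)^2>c$. Divide $[0,T]$ into $m_0$ equal closed pieces. Take $m_0$ so large that, with probability at least $1-\eta$, the oscillation of $V$ on every interval of length $2T/m_0$ is at most $v_2-v_1$. By excluding countably many values of $v_1$ in advance, we ensure that for every $m_0$ the minimum of $V$ on a piece equals $v_1$ with probability zero.

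For a path $w$, let $\Gamma(w)$ be the union of the pieces on which $w>v_1$. Fix one of its finitely many possible values $\Gamma$, and take $U$ from Lemma~\ref{lem:erase}. The events $\{\Gamma(V)=\Gamma\}$ and $\{\Gamma(U)=\Gamma\}$ differ by a set of probability $o(1)$, and $\varphi(U(t))-\varphi(V(t))\to0$ in probability. We can therefore replace $V$ by $U$, apply the lemma, and replace $U$ by $V$ again. After summing over $\Gamma$, we obtain
\[
\E\bigl(\widehat\varphi(Y)-\varphi(V(t))\bigr)^2=\E\bigl(\widehat\varphi(Y^{\Gamma(V)})-\varphi(V(t))\bigr)^2+o(1),
\]
uniformly over estimators with $|\widehat\varphi|\le1$.

We have $\Gamma(V)=\Gamma(V\wedge v_2)$. A cell not contained in $\Gamma(V)$ meets a piece on which $\min V\le v_1$. On the oscillation event, $V\le v_2$ on all such cells once $\Delta\le T/m_0$. With probability at least $1-\eta$, the record $Y^{\Gamma(V)}$ thus equals the record built in the same way from $V\wedge v_2$. The latter is a function of $V\wedge v_2$ and of variables independent of $V$.

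Consequently $\liminf\mmse\ge e(v_2)-4\eta$. Let $\eta\to0$ and $v_2\downarrow v_*$, and apply Lemma~\ref{lem:e}.
\end{proof}

\subsection{The limiting error and the Cram\'er--Rao lower bound}

\begin{theorem}\label{thm:main}
Consider the stationary model~\eqref{eq:model} with $p\ge2$ and Assumption~\ref{as:g}. Suppose that $\tau_F\to\tau\in[0,\infty]$, and that $\tau$ and $c_p(\beta)$ are not both zero. Then, with $v_*$ given by~\eqref{eq:vstar},
\[
\lim_{F\to\infty}\mmse=e(v_*).
\]
In particular, the error tends to zero if and only if $\tau g'(v)^2<c_p(\beta)$ for all $v$.
\end{theorem}
\begin{proof}
For $0<\tau<\infty$, combine Propositions~\ref{prop:upper} and~\ref{prop:lower}. When $c=0$, use the trivial upper bound $\mmse\le e(-\infty)$.

For the remaining cases, fix $\tau'\in(0,\infty)$. If $\tau=0$, keep every $j$th sample, where $j=\lfloor(\tau'/\tau_F)^{1/(2p+1)}\rfloor$. The thinned record has limiting parameter $\tau'$, so $\limsup\mmse\le e(v_*(\tau'))$. Now let $\tau'\to0$ and use Lemma~\ref{lem:e}. If $\tau=\infty$, the record is similarly a thinning of one with limiting parameter $\tau'$. Then $\liminf\mmse\ge e(v_*(\tau'))$, and we let $\tau'\to\infty$. The last assertion follows from Lemma~\ref{lem:e}.
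\end{proof}

The limit does not depend on $\lambda$, $b$, or $\Xi_0$. In particular, no fixed gain in signal-to-noise ratio moves the threshold.

To compare with the CRLB, let $\mathcal I_F$ be the expected Fisher information, for location, of the posterior density of $V(t)$ given $Y$. Then $1/\mathcal I_F$ is the marginal Bayesian CRLB. Whenever both are defined, it is at least the posterior CRLB computed from the joint density of the states~\cite{BMZ}.

\begin{corollary}\label{cor:crlb}
If $v_*$ is finite, then $1/\mathcal I_F\to0$, although the minimum mean squared error for $V(t)$ has a positive limit.
\end{corollary}
\begin{proof}
Finiteness of $v_*$ implies that $0<\tau<\infty$ and $c>0$. Let $G$ be the event $\{v_*-2\le\widehat V(t)\le v_*-1\}$, which is determined by $Y$, and let $\Sigma=\Var[V(t)\mid Y]$. By Proposition~\ref{prop:upper} and uniform integrability, $\mathbb P(G)$ has a positive limit and $\E[\Sigma\mathbf 1_G]\to0$. The Fisher information of a density is at least the inverse of its variance. Hence $\mathcal I_F\ge\E[1/\Sigma]\ge\mathbb P(G)^2/\E[\Sigma\mathbf 1_G]\to\infty$.
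\end{proof}

\section{Examples and comparisons}\label{sec:ex}

\subsection{The Mat\'ern $3/2$ chirp}
For the prior used in~\cite{Zhao}, the Appendix shows that
\begin{equation}\label{eq:c2}
c_2(\beta)=\max\Bigl\{\frac{20}{11}(1-8\beta),\ \frac{15}{23}(1-6\beta),\ 0\Bigr\}.
\end{equation}
For $\beta\le59/538$, a maximiser is $(1,-3,3,-1)$, and Algorithm~\ref{alg} averages
\[
Y_k\,(Y_{k+1}^3-3\Xi Y_{k+1})\,(Y_{k+2}^3-3\Xi Y_{k+2})\,Y_{k+3}.
\]
For $59/538\le\beta<1/6$, a maximiser is $(1,-2,0,2,-1)$, which gives a statistic of degree six.

\begin{corollary}\label{cor:32}
Let $p=2$ and $0\le\beta<1/6$. Suppose that $N/N_c\to x\in[0,\infty]$, where
\[
N_c=\Bigl(\frac{120\sqrt3\,\pi^2\sigma^2F^2}{c_2(\beta)\,\ell^3\log F}\Bigr)^{1/5},
\qquad\text{so that}\qquad
N_c=\Bigl(\frac{66\sqrt3\,\pi^2\sigma^2F^2}{\ell^3\log F}\Bigr)^{1/5}\ \text{ for }\beta=0 .
\]
For the softplus link, $\mmse\to0$ if and only if $x\ge1$. When $0<x<1$, the limit is the error given $f/F$ clipped at $-\log(1-x^{5/2})$. For the exponential link, $\mmse\to0$ if and only if $x=\infty$, and the clipping level of $f/F$ is $x^{5/2}$. For both links, $x=0$ gives the prior variance.
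\end{corollary}
\begin{proof}
By~\eqref{eq:tau}, $\tau=c_2(\beta)x^{-5}$, so $v_*=\sup\{v:g'(v)<x^{5/2}\}$. The softplus satisfies $g'=1-\ee^{-g}$, and the exponential satisfies $g'=g$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Gaussian filters and smoothers}
Algorithm~1 of~\cite{Zhao} propagates a Gaussian law for $(Z,\overline V)$ by matching two moments. It then applies the Kalman update and, for smoothing, the usual backward recursion. We use exact integrals and the locally conditional discretisation from the error analysis of~\cite{Zhao}. In this discretisation $\overline V$ follows its exact linear transition, and
\[
Z_k=\ee^{-\lambda\Delta+2\pi\ii F\Delta g(V_{k-1})}Z_{k-1}+\text{noise}.
\]
The noise is circular Gaussian, with variance $b^2(1-\ee^{-2\lambda\Delta})/(2\lambda)$ per coordinate.

\begin{proposition}\label{prop:gf}
Run this filter and smoother with the true parameters, starting from the stationary prior. If $N\le F^{1-\varepsilon}$ for some $\varepsilon>0$, then the filtering and smoothing means of $V$ tend to the prior mean $0$ in probability, uniformly over the sampling times.
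\end{proposition}
\begin{proof}
For some $C_0$, we have $\max_k|Y_k|\le F^{C_0}$ with probability tending to one, and we work on this event. Call a quantity \emph{negligible} if it is $O(F^{-r})$ for every $r$, uniformly in $k$. All moments below refer to the laws formed by the filter. Suppose inductively that, at step $k-1$, the mean and covariance of $\overline V$ are within a small fixed distance of their stationary values $(0,P^V)$, and that $\E|Z_{k-1}|^2\le F^{2C_0+2}$.

Consider the predicted moments $\E Z_k$ and $\E Z_k^2$, and the covariances of $Z_k$ with $\overline V_k$ and with the previous state. After conditioning on $V_{k-1}$, each is a linear combination, with polynomially bounded coefficients, of
\[
\E\bigl[V_{k-1}^m\exp\bigl(2\pi\ii jF\Delta\,g(V_{k-1})\bigr)\bigr],\qquad m\in\{0,1,2\},\quad j\in\{1,2\}.
\]
Each integration by parts against the oscillating factor gains a factor $1/(F\Delta)\le F^{-\varepsilon}$. By Assumption~\ref{as:g}, the remaining integrand is bounded by an exponential times a Gaussian density. These moments are therefore negligible.

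Up to negligible terms, the predicted covariance is thus block diagonal, and its chirp block is $\rho_k$ times the identity, where $C^{-1}F^{-1}\le2\rho_k\le\E|Z_{k-1}|^2+b^2/\lambda$. The Kalman gain is $(0,\rho_k/(\rho_k+\Xi),0,\dots,0)^{\mathsf T}$ plus a negligible term. The update changes the moments of $\overline V$ negligibly, keeps the cross-covariance negligible, and gives $\E|Z_k|^2\le2\rho_k+Y_k^2+1$.

The prediction preserves the stationary law of $\overline V$, and $\sup_{x\ge0}\|\ee^{xM}\|<\infty$. Since there are at most $TF$ steps, the accumulated deviation of the moments of $\overline V$ is negligible, and the bound on $\E|Z_k|^2$ persists. This closes the induction and proves the claim for the filter.

By the same estimates, every smoother gain $G_k$ differs negligibly from $\operatorname{blkdiag}(0,P^V\ee^{\Delta M^{\mathsf T}}(P^V)^{-1})$, whose powers are bounded. In terms of the predicted, filtering, and smoothing means,
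\[
m_k^s-m_k=\sum_{j>k}G_k\cdots G_{j-1}(m_j-m_j^-).
\]
Each $m_j-m_j^-$ is polynomially bounded and has a negligible $\overline V$-component. The $\overline V$-component of the sum is therefore negligible.
\end{proof}

For example, take $p=2$, fixed noise, and $N=\sqrt F$. The minimum mean squared error tends to zero, while this smoother asymptotically returns the prior mean. The proposition does not cover extended or sigma-point approximations of the integrals, or a filter initialised near the true frequency.

\subsection{An affine link}\label{sec:affine}

\begin{proposition}\label{prop:affine}
Replace the IF in~\eqref{eq:model} by $f=f_c+FV$, with any deterministic carrier $f_c=f_c(F)$. If $N=o(F)$, then $\E\Var[V(t)\mid Y]\to\sigma^2$.
\end{proposition}
\begin{proof}
Choose an integer $j$ with $|jN-2f_c|\le N$, and put $h=(jN-2f_c)/F\to0$. The map $(V,A)\mapsto(h-V,-A^*)$, where $A^*$ is the complex conjugate, sends $\theta(t_k)$ to $jk-\theta(t_k)$ and leaves $Y$ unchanged. It changes the law of $(V,A)$ by $O(|h|)$ in total variation. For odd Lipschitz $\varphi$ with $|\varphi|\le1$, and uniformly over $|\psi|\le1$, this gives
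\[
\E[\varphi(V(t))\psi(Y)]=-\E[\varphi(V(t))\psi(Y)]+O(|h|).
\]
Taking $\psi(Y)=\E[\varphi(V(t))\mid Y]$ shows that this conditional mean tends to zero in $L^2$. Truncation of the identity completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
For the stationary chirp model of~\cite{Zhao} with $p\ge2$, a link satisfying Assumption~\ref{as:g}, and fixed noise, the critical rate of even sampling has order $(F^2/\log F)^{1/(2p+1)}$. On this scale, the IF can be recovered below an explicit level. Above that level, no estimator does better asymptotically than inference from the clipped path. Neither the Bayesian CRLB nor the moment-matching filter of Proposition~\ref{prop:gf} detects this threshold.

The results are asymptotic, and we make no claim about performance at moderate $F$. They concern a single chirp with a known link and prior, and Algorithm~\ref{alg} relies on that knowledge to convert roughness into frequency. Uneven sampling, harmonics, and the Mat\'ern $1/2$ prior are not treated.

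\appendix[Proof of~\eqref{eq:c2}]
Let $p=2$. An admissible $n$ has generating function $(1-z)^3m(z)$, where $m$ is a non-zero Laurent polynomial with integer coefficients. Up to sign, $K_n=\sum_jm_jB(\cdot-j)$, where $B$ is the quadratic cardinal B-spline. The inner products of $B$ with its shifts by $0$, $1$, and $2$ are $66/120$, $26/120$, and $1/120$. Hence
\begin{align*}
120\,Q(n)&=66\sum m_j^2+52\sum m_jm_{j+1}+2\sum m_jm_{j+2}\\
&=16\sum m_j^2+22\sum(m_j+m_{j+1})^2+\sum(m_j+2m_{j+1}+m_{j+2})^2 .
\end{align*}
If $m=\pm z^i$, then $Q(n)=11/20$ and $|n|=8$. Otherwise $\sum m_j^2\ge2$ and $\sum(m_j+m_{j+1})^2\ge2$, so $120\,Q(n)\ge76$. The largest ratio in~\eqref{eq:c} among sequences with $|n|\ge8$ is therefore $\frac{20}{11}(1-8\beta)_+$.

The positive and negative parts of $n$ are disjoint multisets $\{a_i\}$ and $\{b_i\}$ of size $|n|/2$, with equal sums and equal sums of squares. They form a Prouhet--Tarry--Escott solution of degree two~\cite{BI}. By Newton's identities their size is at least three, so only $|n|=6$ remains.

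In that case, $P(x)=\prod(x-a_i)$ and $\prod(x-b_i)$ differ by a non-zero constant. After exchanging the multisets if necessary, the $b_i$ are the roots of $P=\rho$ for some $\rho>0$. Exactly one of these roots exceeds the largest $a_i$, which forces the order
\[
a_1<b_1\le b_2<a_2\le a_3<b_3 .
\]
Thus $n$ has exactly three sign changes. Multiplication by $1-z$ adds at least one sign change to a non-zero finite sequence, so the coefficients of $m$ have constant sign.

If $\sum m_j^2\ge3$, then $120\,Q(n)\ge198$. Otherwise $m=\pm z^i(1+z^d)$ with $d\ge1$, and $|n|=6$ forces $d=1$. This gives $n=\pm(1,-2,0,2,-1)$ and $120\,Q(n)=184$. The largest ratio among sequences with $|n|=6$ is therefore $\frac{15}{23}(1-6\beta)_+$, which proves~\eqref{eq:c2}.

\begin{thebibliography}{99}
\bibitem{Zhao} Z. Zhao, S. S\"arkk\"a, J. Sj\"olund, and T. B. Sch\"on, ``Probabilistic estimation of instantaneous frequencies of chirp signals,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023. arXiv:2205.06306.
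\bibitem{Scala} B. F. La Scala and R. R. Bitmead, ``Design of an extended Kalman filter frequency tracker,'' \emph{IEEE Trans. Signal Process.}, vol. 44, 1996.
\bibitem{Tich} P. Tichavsk\'y, C. H. Muravchik, and A. Nehorai, ``Posterior Cram\'er--Rao bounds for discrete-time nonlinear filtering,'' \emph{IEEE Trans. Signal Process.}, vol. 46, 1998.
\bibitem{BMZ} B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, ``Some classes of global Cram\'er--Rao bounds,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{MC} R. G. McKilliam and I. V. L. Clarkson, ``Identifiability and aliasing in polynomial-phase signals,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
\bibitem{URG} A. K. Ulvog, J. Rapp, and V. K. Goyal, ``FMCW lidar beyond Nyquist by instantaneous frequency fitting,'' arXiv:2605.14039, 2026.
\bibitem{BKR} A. Bhandari, F. Krahmer, and R. Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
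\bibitem{Ord} O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell, ``A modulo-based architecture for analog-to-digital conversion,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 12, 2018.
\bibitem{GS} C. Garban and A. Sep\'ulveda, ``Statistical reconstruction of the Gaussian free field and KT transition,'' arXiv:2002.12284, 2020.
\bibitem{RO} E. Romanov and O. Ordentlich, ``Spiked covariance estimation from modulo-reduced measurements,'' in \emph{Proc. AISTATS}, 2022. arXiv:2110.01150.
\bibitem{PP} S. Peleg and B. Porat, ``Estimation and classification of polynomial-phase signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{IL} J. Istas and G. Lang, ``Quadratic variations and estimation of the local H\"older index of a Gaussian process,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 33, 1997.
\bibitem{MR} D. Micciancio and O. Regev, ``Worst-case to average-case reductions based on Gaussian measures,'' \emph{SIAM J. Comput.}, vol. 37, 2007.
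\bibitem{MRA} A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, ``The sample complexity of multireference alignment,'' \emph{SIAM J. Math. Data Sci.}, vol. 1, 2019.
\bibitem{BI} P. Borwein and C. Ingalls, ``The Prouhet--Tarry--Escott problem revisited,'' \emph{Enseign. Math.}, vol. 40, 1994.
\end{thebibliography}

\end{document}
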